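# Power indices for weighted and soft-voting ensembles in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many ensembles predict by adding the score vectors of their base classifiers and returning a label with the largest total. Sarpe, Georgakopoulos and Gionis recently computed the exact Banzhaf and Shapley values of the classifiers when all votes are hard and unweighted. They left open weighted votes, soft votes, and efficient sampling. We address all three with one algorithm.

For $n$ classifiers, $\ell$ labels, a test set $\mathcal D$ and arbitrary scores, the algorithm estimates every index within $\varepsilon I_i+\tau$ in expected time $\widetilde O((|\mathcal D|n+1/\tau)\,\ell/\varepsilon^2)$. Here $I_i$ is the probability that classifier $i$ is decisive. Permutation sampling pays the product of $n$ and $1/\tau$ for this guarantee, and we pay their sum. At the natural resolution $\tau=\varepsilon/n$, the cost of attributing one prediction thus drops from quadratic to near-linear in $n$.

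For weighted plurality voting, and for any fixed number of labels, we also give an unbiased estimator of variance $O(I_i^2+I_i/n)$ that runs in expected time $\widetilde O(n\ell)$. Exact computation is #P-hard, the additive term $\tau$ cannot be removed unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and the exponent of $1/\tau$ is optimal under the strong exponential time hypothesis.

## 1 Introduction

Boosting adds weighted votes, soft voting adds probability vectors, and the Borda count adds ranks. In each case the ensemble outputs a label of maximum total score. The *attribution problem* asks how much of the ensemble's success is due to each member. The Banzhaf and Shapley values answer it by averaging the marginal contribution of a classifier over all sub-ensembles.

Sarpe, Georgakopoulos and Gionis [22] introduced the appropriate game: each sub-ensemble votes on its own, with no fixed quota, and ties are broken at random. They obtained exact polynomial-time algorithms for unweighted hard votes, where classifiers that vote alike are interchangeable. Weights and soft scores destroy this symmetry. Their paper describes the weighted case as non-trivial, lists soft votes as a limitation, and asks for multiclass sampling algorithms that share samples among classifiers.

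The difficulty with sampling is one of scale. The $n$ Shapley values sum to at most one, so an informative estimate must typically resolve quantities of order $1/n$. This takes order $n$ random permutations, each of which reads all the votes. The resulting cost is quadratic in $n$ for one test point, even at constant relative error.

We show that near-linear time suffices for every additive voting rule and any number of labels (Theorem 3.4). We assume nothing about the sizes of the weights, the margin of the ensemble, or the dependence among classifiers. For weighted plurality voting we obtain a sharper, unbiased estimator (Theorem 3.6). It approximates the Shapley values of all correct classifiers within a factor $1\pm\varepsilon$ in total time $\widetilde O(n\ell/\varepsilon^2)$. Theorem 3.7 gives the corresponding lower bounds.

The algorithms use only that the winning coalitions form an intersection of halfspaces. They therefore also cover vector-weighted voting games, the valuation of training points in kernel-weighted voting, and baseline feature attribution for the decision of a multiclass linear classifier.

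Our method never writes down the coalitions it samples. It computes their total scores by convolution, at polylogarithmic amortized cost per coalition and label. To credit individual classifiers, it *freezes* the membership of a small random group, so that one batch of coalitions serves the whole group. An entropy inequality shows that freezing approximately preserves even rare events. Finally, the coalitions for which a frozen classifier is decisive form a union of $\ell$ explicitly known sets, whose size can be estimated quickly.

## 2 Related work

**Ensemble and voting games.** For one vote profile, the algorithms of [22] take $O(n\ell^2)$ arithmetic operations for Banzhaf values and $O(n^3\ell)$ for Shapley values. Fast polynomial multiplication reduces the latter to $\widetilde O(n^2)$. Rozemberczki and Sarkar [21] allow soft binary votes, but use a fixed quota and a normal approximation.

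For weighted majority games, exact algorithms are pseudo-polynomial in the weights [13], and deciding whether an index vanishes is hard [20]. Lyu and Peng [16] prove #P-hardness for the closely related weighted nearest-neighbor game. Part (i) of Theorem 3.7 adapts this kind of reduction.

**Sampling.** Monte Carlo estimation of power indices goes back to Mann and Shapley [17]; see also [1]. Wang and Jia [24] reuse each coalition for all players, with additive guarantees, but construct every coalition explicitly. Ushioda, Tanaka and Matsui [23] reduce the number of samples in weighted majority games by using that the indices are ordered by weight. That order also permits fast estimation in total variation by histograms [3]. It is not available for vector-valued scores.

To our knowledge, no subquadratic algorithm with the guarantee of Theorem 3.4 at $\tau=\Theta(1/n)$ was known for soft voting.

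**Techniques.** Computing many weakly dependent samples by one fast transform is an established idea. It appears in Levin's version of the Goldreich–Levin algorithm [15] and in Toeplitz Monte Carlo [6]. Closest to us, Jin, Park and Saha [12] compute the weights of many pairwise independent uniform subsets by a Walsh–Hadamard transform, within a near-linear algorithm for counting knapsack solutions; see also [5]. Those algorithms estimate the measure of one halfspace. We need $n$ differences of measures of an intersection of halfspaces, over coalitions of all sizes.

Our entropy estimate is a Shearer-type inequality, in the spirit of the sampling lemmas used for direct products [10]. We count unions with the algorithm of Karp, Luby and Madras [14]. Imber and Kimelfeld [9] previously exploited the fact that losing an election is a union of simple events.

## 3 Preliminaries

The players are the classifiers $[n]$, and the labels are $y_1,\dots,y_\ell$. At a test point $z=(x,y)\in\mathcal D$, classifier $i$ casts a score vector $s_i^z\in\mathbb Z^\ell$. Fixed-precision scores are scaled to integers. Let $\mathcal M(z,S)$ be the set of labels maximizing $\sum_{i\in S}s_i^z$.

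**Definition 3.1 (Ensemble game).** Set $v(z,\emptyset)=0$, and $v(z,S)=\mathbf 1[y\in\mathcal M(z,S)]/|\mathcal M(z,S)|$ for $S\ne\emptyset$. The value $v(S)$ is the average of $v(z,S)$ over $z\in\mathcal D$.

In *weighted plurality voting*, $s_i^z$ has a single non-zero entry $w_i>0$. The game of [22] is the case $w_i=1$. We work with a more general class of games.

**Definition 3.2 (Threshold game).** A threshold game of dimension $d$ specifies, for each $z\in\mathcal D$, vectors $a_1^z,\dots,a_n^z\in\mathbb Z^d$ and a random vector $c\in\mathbb Z^d$ that can be sampled in time $O(d)$. A coalition $S$ *wins* at $(z,c)$ if $a^z(S)=\sum_{i\in S}a_i^z\ge c$ in every coordinate. Its value $v(S)$ is the probability that it wins, for $z$ uniform in $\mathcal D$.

An ensemble game is a threshold game with $d=\ell$. To see this, relabel so that $y=y_1$. Set $a^z_{i,1}=c_1=1$, which makes the empty coalition lose. For $j\ge2$, set $a^z_{i,j}=s_i^z(y_1)-s_i^z(y_j)$. Order the labels at random, and let $c_j$ be $1$ if $y_j$ precedes $y_1$ and $0$ otherwise.

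A *$p$-subset* of a set contains each element independently with probability $p$. We write $S+i$ and $S-i$ for adding and removing player $i$.

**Definition 3.3 (Regular index).** Let $\mu$ be a fixed distribution on $(0,1)$ that can be sampled in constant time. Suppose that, for some constant $K$, we have $\Pr_{p\sim\mu}[\min(p,1-p)\le t]\le Kt$ for all $t>0$. Draw $p\sim\mu$, a $p$-subset $S$ of $[n]-i$, and independently $(z,c)$. Define
$$I_i^+=\Pr[S\text{ loses},\ S+i\text{ wins}],\qquad I_i^-=\Pr[S\text{ wins},\ S+i\text{ loses}].$$
The *power index* of $i$ is $\psi_i=\mathbb E[v(S+i)-v(S)]=I_i^+-I_i^-$. Its *swing probability* is $I_i=I_i^++I_i^-$.

These indices are semivalues [7]. The point mass at $1/2$ gives the Banzhaf value $\beta_i$, and the uniform distribution gives the Shapley value $\phi_i$ [19]. Both have $K=2$.

For weighted plurality voting at one test point, $I_i=|\psi_i|$. Indeed, a correct classifier has $a_i^z\ge0$, so $I_i^-=0$. An incorrect one increases only the first coordinate and loses on its own, so $I_i^+=0$.

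Arithmetic operations have unit cost, as in [22], and so do draws of uniform real numbers. Scores are never rounded. The notation $\widetilde O$ hides factors polylogarithmic in all parameters.

**Theorem 3.4 (Main theorem).** Fix a regular index. Given a threshold game and $\varepsilon,\tau,\zeta\in(0,1/2]$, one can compute $\hat\psi_1,\dots,\hat\psi_n$ such that, with probability at least $1-\zeta$,
$$|\hat\psi_i-\psi_i|\le\varepsilon I_i+\tau\qquad\text{for all }i\in[n],\tag{1}$$
in expected time
$$\widetilde O\big((|\mathcal D|\,n+1/\tau)\,d/\varepsilon^2\big).$$

For comparison, permutation sampling attains (1) with $\widetilde O(1/(\varepsilon\tau))$ permutations, by Bernstein's inequality, and so takes time $\widetilde O(nd/(\varepsilon\tau))$. It needs $\Omega(1/\tau)$ permutations to observe even one swing of a player with $I_i=\Theta(\tau)$.

The empty coalition has Shapley weight $1/n$. A classifier whose unique top label is correct at some test point therefore has $I_i\ge1/(n|\mathcal D|)$. Applying Theorem 3.4 with parameters $\varepsilon/2$ and $\varepsilon/(2n|\mathcal D|)$ gives the following.

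**Corollary 3.5.** In any ensemble game, the Shapley values of all such classifiers can be estimated within $\varepsilon I_i$, with probability $1-\zeta$, in expected time $\widetilde O(|\mathcal D|n\ell/\varepsilon^3)$. This is near-linear in the number of input scores.

In two important cases we obtain a variance bound.

**Theorem 3.6.** Fix a regular index and one test point. Consider weighted plurality voting with any number $d=\ell$ of labels, or any threshold game of constant dimension $d$. For $\tau\in(0,1/2]$, one can compute in expected time $\widetilde O((n+1/\tau)d)$ estimates with
$$\mathbb E\hat\psi_i=\psi_i,\qquad \operatorname{Var}\hat\psi_i\le30\,I_i(I_i+\tau)\qquad\text{for all }i\in[n].$$
Consequently, (1) can be attained with probability $1-\zeta$ in expected time $\widetilde O((n/\varepsilon^2+1/(\varepsilon\tau))\,d)$.

One random permutation, with sampled tie-breaking, has variance $I_i-\phi_i^2$. With $\tau=1/n$, one near-linear run is thus worth order $\min(n,1/I_i)$ permutations when $I_i\le 1/2$. Independent runs at different test points can be averaged, so the variance reduction carries over to test sets of any size.

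**Theorem 3.7 (Lower bounds).** The following hold for ensemble games, for both the Banzhaf and the Shapley value.

1. For weighted plurality voting with $\ell=2$ and $|\mathcal D|=1$, deciding whether $\psi_i\neq0$ is NP-hard. Hence (1) with $\tau=0$ is unattainable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Moreover, computing $\beta_i$ is #P-hard.
2. Assume the randomized strong exponential time hypothesis (SETH). For no $\gamma>0$ can (1) be attained with probability $2/3$ in time $\mathrm{poly}(n,\ell)\,\tau^{-1+\gamma}$, even for $\varepsilon=1/2$ and $|\mathcal D|=1$.
3. For $\ell=2$, $\varepsilon=1/2$ and $\tau\le1/5$, attaining (1) with probability $2/3$ requires reading $\Omega(n\min(|\mathcal D|,1/\tau))$ scores in expectation.

Thus both terms of $|\mathcal D|n+1/\tau$ are necessary when $|\mathcal D|\le1/\tau$. For larger test sets, plain sampling already matches part (iii) up to logarithmic factors.

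## 4 Methods

We describe the algorithm in three steps. The proofs are in Appendix B.

### 4.1 Sampling coalitions implicitly

**Intuition.** Let each player choose a random cyclic shift of a $0/1$ pattern of length $L$. The shifted pattern says which of $L$ coalitions the player joins. All $L$ total scores then form a convolution. If the pattern has small Fourier coefficients, these coalitions are almost as good as independent ones.

Call random coalitions $S_1,\dots,S_m$ *$\Lambda$-decorrelated* if two conditions hold. First, the vectors $(\mathbf 1[j\in S_t])_{t\in[m]}$ are independent over players $j$. Second, the covariance matrix $\Sigma_j$ of each such vector satisfies $\Sigma_j\preceq\Lambda\operatorname{diag}(\Sigma_j)$.

**Lemma 4.1.** For $\Lambda$-decorrelated coalitions and arbitrary real functions $f_t$,
$$\operatorname{Var}\sum_tf_t(S_t)\le\Lambda\sum_t\operatorname{Var}f_t(S_t).$$

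**Lemma 4.2.** Let the players be cyclically ordered, with vectors $a_j\in\mathbb Z^d$. Given $r\in(0,2/3]$ and cyclic intervals $J_1,\dots,J_m$, one can compute $a(S_1),\dots,a(S_m)$ in expected time $\widetilde O((n+m)d)$, for random coalitions with the following property. Conditionally on auxiliary random choices, called *templates*, each $S_t$ is an $r$-subset of $J_t$ and the family is $12\ln(8m)$-decorrelated.

### 4.2 Sharing samples among players

**Intuition.** Two obstacles remain. We do not know which coalitions contain a given player. Also, the Shapley value uses a continuum of probabilities $p$, while each new rate $r$ in Lemma 4.2 costs $\widetilde O(nd)$ time.

Freezing removes both obstacles. Place the players randomly on a circle, and force those in a short arc to be all present or all absent. Their membership is then known. The length of the arc also tunes $p$ continuously, so $r$ can stay on a coarse grid.

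It suffices to treat $p\le1/2$. Define the *mirrored game* by the vectors $-a_i^z$ and the thresholds $c-a^z([n])$. A coalition wins in it exactly when its complement wins in the original game. Complementation within $[n]-i$ replaces $p$ by $1-p$ and exchanges the events defining $I_i^+$ and $I_i^-$.

Hence $I_i$ is a sum, and $\psi_i$ a signed sum, of four *parts* of the form
$$\alpha=\mathbb E\big[\mathbf 1[p\in P]\,f(z,c,S)\big].\tag{2}$$
Here $S$ is a $p$-subset of $[n]-i$, and $f$ indicates one of the two swing events. We take $P=(0,1/2]$ in the original game. In the mirrored game we take $P=(0,1/2)$ and reflect $\mu$.

Fix $\sigma\in\{0,1\}$, the membership of frozen players, and an integer $H\ge2$. For $p\in P$, set
$$(q,\bar p)=\begin{cases}(4H,\ p)&\text{if }\sigma=0,\\ (4H2^s,\ 1-p)&\text{if }\sigma=1\text{ and }2^{-s-1}<p\le2^{-s}.\end{cases}$$
Let $h\ge0$ be the integer with $(1-1/q)^{h+2}<\bar p\le(1-1/q)^{h+1}$. Define the arc length and the rate by
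$$u=1-\frac{\bar p}{(1-1/q)^h},\qquad r=\begin{cases}(1-1/q)^h&\text{if }\sigma=0,\\1-(1-1/q)^h&\text{if }\sigma=1.\end{cases}$$

**Procedure** $\mathrm{Pass}(\sigma,H,T)$, for an integer $T\ge2$.

1. Give the players independent uniform positions $U=(U_1,\dots,U_n)$ on the circle $[0,1)$.
2. Draw $T$ independent triples $(z_t,c_t,p_t)$. Discard those with $p_t\notin P$.
3. For each remaining $t$, compute $q,u,r$ from $p_t$. For each non-empty *cell* $[k/q,(k+1)/q)$, request a coalition $S_{t,k}$ as follows. Players in the arc $[k/q,k/q+u)$ are frozen with membership $\sigma$. The others are sampled at rate $r$.
4. Serve all requests with the same pair $(z_t,r)$ by one call to Lemma 4.2, with fresh randomness for each call. If $\sigma=1$, add the vectors of the frozen players using prefix sums.

Fix a player $i$ and a $0/1$-valued function $f$. Let $S_t^{(i)}=S_{t,k}-i$, where $k$ indexes the cell containing $U_i$. Define
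$$\hat\alpha=\frac1T\sum_{t:\,p_t\in P}f\big(z_t,c_t,S_t^{(i)}\big),\qquad Y=\mathbb E[\hat\alpha\mid U].$$

**Lemma 4.3.** A pass takes expected time $\widetilde O(H(|\mathcal D|n+T)d)$. Each player is frozen in all coalitions requested for its cell. With $\alpha$ as in (2),
$$\mathbb EY=\alpha,\qquad\mathbb E(\hat\alpha-Y)^2\le13\ln(8nT)\,\alpha/T.$$

It remains to control $Y$, which records the effect of using the same positions throughout a pass. Write $\operatorname{Ent}(Y)=\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY$.

**Lemma 4.4 (Freezing).**

1. For both values of $\sigma$, $\operatorname{Ent}(Y)\le\alpha\ln(1/\alpha)/H$.
2. If $\sigma=0$ and $H>4$, then $\mathbb EY^2\le\alpha^{2-4/H}$.

The restriction to $\sigma=0$ in (ii) is needed. Take $\sigma=1$ and a fixed small $p$, and let $f$ indicate the presence of one particular player. Its conditional mean equals $1$ with probability $u=\Theta(p/H)$, which can far exceed $p^2$. The entropy bound is enough to handle such tails.

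**Lemma 4.5.** Let $Y\ge0$ have mean $\alpha$ and $\operatorname{Ent}(Y)\le\eta\alpha$. The average $\bar Y$ of $R$ independent copies satisfies
$$\mathbb E|\bar Y-\alpha|\le\big(\sqrt{3\eta/R}+6\eta\big)\alpha.$$

### 4.3 Counting swings

**Intuition.** Turning a losing coalition into a winning one requires $d$ inequalities to hold together. Counting such coalitions is a high-dimensional dominance problem. Turning a winning coalition into a losing one requires only that one inequality fail. We therefore look at every swing from its winning side.

Let $\Delta=a^{z_t}(S_{t,k})-c_t$ be the *slack* of a coalition requested for the cell of $i$. To estimate $I_i^+$, we use $\sigma=1$ and ask whether removing $i$ destroys a win. To estimate $I_i^-$, we use $\sigma=0$ and ask whether adding $i$ destroys a win. In both cases the swing event is
$$\Delta\ge0\quad\text{and}\quad\Delta_j<(2\sigma-1)\,a^{z_t}_{i,j}\ \text{ for some }j\in[d].\tag{3}$$

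**Lemma 4.6.** Run $R$ independent passes, and let $\bar\alpha_i$ be the average of the estimators $\hat\alpha$ of player $i$ for the event (3). In additional expected time
$$\widetilde O\big(RH(|\mathcal D|n+T)d+nd/\varepsilon^2\big)$$
one can compute $n$ numbers, the $i$-th of which lies in $(1\pm\varepsilon)\bar\alpha_i$ with probability at least $31/32$.

Theorem 3.4 follows by taking $R=O(1/\varepsilon)$, $H=\widetilde O(1/\varepsilon)$ and $T=\widetilde O(1/\tau)$.

In the setting of Theorem 3.6, both kinds of swing can be counted exactly with $\sigma=0$. Lemma 4.4(ii) then applies, and a logarithmic $H$ suffices.

## 5 Conclusions

Exact attribution becomes intractable once votes carry arbitrary weights. Attribution at the natural scale of the indices nevertheless takes near-linear time, for every additive voting rule and any number of labels.

Two questions remain open. Does the variance bound of Theorem 3.6 hold for soft votes with many labels? Can weighted plurality voting be handled deterministically in comparable time?

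## Limitations

- The results are theoretical. We report no experiments and have not optimized constants or logarithmic factors.
- The relative error refers to $I_i$. This can exceed $|\psi_i|$ when helpful and harmful swings cancel, as they may for multiclass soft votes or across test points.
- Theorem 3.4 improves on plain sampling only when $\tau$ is well below $1/|\mathcal D|$. Examples are individual predictions, rarely decisive classifiers, and games with more players than test points.
- The factor $\ell$ is paid even for hard votes, which have a shorter description.

## Appendix A. Background

**Fact A.1 (Sampling without replacement [8]).** Let $Z$ be the sum of $k\ge1$ values drawn without replacement from a population in $[-1,1]$ of mean zero. Then $\Pr[|Z|\ge t]\le2e^{-t^2/(2k)}$.

**Fact A.2 (Entropy [4]).** For $F\ge0$ we have $\operatorname{Ent}(F)=\sup\{\mathbb E[FW]:\mathbb Ee^W\le1\}$, so $\operatorname{Ent}$ is convex. For $x\ge0$,
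$$x\ln x-x+1\ge\frac{3(x-1)^2}{2x+4}.$$

**Fact A.3 (General hypercontractivity [18, Ch. 10]).** Let the $X_j$ be independent Bernoulli variables of mean $p\le1/2$, and put $\chi_j=(X_j-p)/\sqrt{p(1-p)}$. Write $f=\sum_B\hat f(B)\prod_{j\in B}\chi_j$. If $\kappa>2$ and $\rho^2\le p^{1-2/\kappa}/(\kappa-1)$, then
$$\sum_B\rho^{2|B|}\hat f(B)^2\le\|f\|_{\kappa/(\kappa-1)}^2.$$

**Fact A.4 (Size of a union [14]).** Suppose that the sizes of finite sets $E_1,\dots,E_d$ are known, and that each set supports uniform sampling and membership tests. Then $|\bigcup_jE_j|$ can be estimated within a factor $1\pm\varepsilon$, with probability $31/32$, using $O(d/\varepsilon^2)$ such operations and $\widetilde O(d/\varepsilon^2)$ further time.

**Fact A.5 (Dominance counting [2]).** For constant $d$, any $m$ points of $\mathbb R^d$ can be preprocessed in time $\widetilde O(m)$ so that the number of points coordinatewise at least a query vector is found in time $\widetilde O(1)$.

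Randomized SETH [11] asserts that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $N$ variables has no bounded-error algorithm running in time $O(2^{(1-\gamma)N})$.

## Appendix B. Proofs of main results

### B.1 Proofs of Section 4.1

**Proof of Lemma 4.1.** Let $\chi_{t,j}$ be $\mathbf 1[j\in S_t]$ standardized to mean zero and variance one. Set $\chi_{t,j}=0$ if the indicator is constant. The matrix $C_j=(\mathbb E\chi_{t,j}\chi_{t',j})_{t,t'}$ is positive semidefinite, has diagonal entries at most one, and satisfies $C_j\preceq\Lambda\,\mathrm{Id}$.

Each $S_t$ has a product distribution, so we can expand
$$f_t(S_t)=\sum_B\hat f_t(B)\prod_{j\in B}\chi_{t,j}.$$
We take $\hat f_t(B)=0$ if $B$ contains a player whose indicator is constant. Then $\operatorname{Var}f_t(S_t)=\sum_{B\ne\emptyset}\hat f_t(B)^2$.

By independence over players, terms with different sets $B$ are orthogonal, even for different $t$. Therefore
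$$\operatorname{Var}\sum_tf_t(S_t)=\sum_{B\ne\emptyset}\sum_{t,t'}\hat f_t(B)\hat f_{t'}(B)\prod_{j\in B}C_j(t,t').$$

Fix $B\neq\emptyset$ and $j\in B$. Let $M$ be the entrywise product of the matrices $C_{j'}$ for $j'\in B-j$, or the all-ones matrix if $B=\{j\}$. By the Schur product theorem, both $M$ and $(\Lambda\,\mathrm{Id}-C_j)\circ M$ are positive semidefinite. Hence
$$C_j\circ M\preceq\Lambda\operatorname{diag}(M)\preceq\Lambda\,\mathrm{Id}.$$
The inner sum is thus at most $\Lambda\sum_t\hat f_t(B)^2$. Summing over $B$ proves the claim. ∎

**Proof of Lemma 4.2.** We first generate $L$ subsets of one fixed set $V$ of players, indexed by $t\in\mathbb Z_L$.

*Templates.* For $b\in\{0,1\}$, choose $\Gamma_b\subseteq\mathbb Z_L$ of size $\lfloor rL\rfloor+b\le L$ such that
$$\Big|\sum_{x\in \Gamma_b}e^{2\pi\mathrm i\omega x/L}\Big|^2\le4|\Gamma_b|\ln(8L)\qquad\text{for all }\omega\in\mathbb Z_L\setminus\{0\}.\tag{4}$$
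The empty set satisfies (4). For a uniformly random set of positive size $k$, apply Fact A.1 to the real and imaginary parts of each sum. Each exceeds $\sqrt{2k\ln(8L)}$ in absolute value with probability at most $1/(4L)$. So (4) holds with probability at least $1/2$. We redraw until it does, testing with a fast Fourier transform.

*Coalitions.* Let $\theta=rL-\lfloor rL\rfloor$. Each $j\in V$ independently draws a bit $b_j$ of mean $\theta$ and a uniform shift $o_j\in\mathbb Z_L$. It joins $S_t$ if $t-o_j\in \Gamma_{b_j}$. This has probability $\mathbb E|\Gamma_{b_j}|/L=r$.

Let $A_b(o)$ be the sum of $a_j$ over the players with $(b_j,o_j)=(b,o)$. Then
$$a(S_t)=\sum_{b\in\{0,1\}}\sum_{o\in\mathbb Z_L}A_b(o)\,\mathbf 1[t-o\in \Gamma_b].$$
All these sums are given by $2d$ cyclic convolutions of integer sequences. They can be computed exactly in time $\widetilde O((|V|+L)d)$.

*Covariance.* Fix $j$ and let $X_t=\mathbf 1[j\in S_t]$. The covariance matrix of $(X_t)$ is circulant, with eigenvalues
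$$\lambda_\omega=\frac1L\,\mathbb E\Big|\sum_t(X_t-r)e^{2\pi\mathrm i\omega t/L}\Big|^2.$$
We have $\lambda_0=\theta(1-\theta)/L\le r$. For $\omega\ne0$, (4) gives $\lambda_\omega\le4r\ln(8L)$. The diagonal entries equal $r(1-r)\ge r/3$. The family is therefore $12\ln(8L)$-decorrelated.

*Intervals.* Build a balanced binary tree over the ordered players. Each $J_t$ is a disjoint union of the player sets of $O(\log n)$ nodes. At a node used by $L\ge1$ intervals, run the construction above with fresh randomness, and give one subset to each of those intervals. Let $S_t$ be the union of the subsets given to $J_t$.

The node sizes sum to $O(n\log n)$ and the numbers $L$ sum to $O(m\log n)$, which gives the time bound. An interval uses at most one node containing a given player. Hence that player's covariance matrix is block diagonal, with one block per node and zero rows for the intervals that omit the player. Each block has $L\le m$, and the claim follows. ∎

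### B.2 Proofs of Section 4.2

**Proof of Lemma 4.3.**

*Parameters.* For both values of $\sigma$ we have $2/q\le(1-\bar p)/H$. In particular $\bar p\le1-1/q$, so $h$ exists. The definitions give
$$\frac1q\le u<\frac2q\le\frac{1-\bar p}H,\qquad\sigma u+(1-u)r=p.\tag{5}$$
If $\sigma=0$, then $u\le1/4$ and $0<r=p/(1-u)\le2/3$. If $\sigma=1$, then $u<p$ and $0<r\le p$. So Lemma 4.2 applies. Since $u\ge1/q$, each arc contains its cell.

*Time.* By regularity, the expected number of draws with $p_t\le1/T$ is at most $K$. Each of them creates at most $n$ requests, one pair $(z,r)$ and one value of $q$. Consider the other draws.

- If $\sigma=0$, then $h\le q\ln T$, so there are $O(H\log T)$ possible rates. Each draw creates at most $4H$ requests.
- If $\sigma=1$, there are $O(\log T)$ possible values of $s$. For fixed $s$, the quantity $\ln(1-p)$ varies by at most $2^{-s}$, so $h$ takes at most $q2^{-s}+2=4H+2$ values. A draw has this value of $s$ with probability at most $K2^{-s}$, and it then creates at most $4H2^s$ requests.

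In expectation there are thus $O(|\mathcal D|H\log T)$ pairs $(z,r)$ and $O(TH\log T)$ requests. We sort the players once, list the non-empty cells once for each $q$, and locate arcs by binary search. Lemma 4.2 now gives the time bound.

*Mean.* Fix $(z,c,p)$ with $p\in P$. Let $A\subseteq[n]-i$ be the set of other players frozen together with $i$. The arc is determined by $U_i$ and $p$, so $A$ is a $u$-subset of $[n]-i$. By (5), the coalition used for $i$ is then a $p$-subset of $[n]-i$.

Let $F_{z,c,p}$ be the conditional mean of $f$ on this coalition given $U$. It is a function of $A$ and does not depend on the templates. Put $F_{z,c,p}=0$ for $p\notin P$. Then
$$Y=\mathbb E_{z,c,p}F_{z,c,p},\tag{6}$$
and averaging over $U$ gives $\mathbb EY=\alpha$.

*Variance.* Condition on $U$, the triples and the templates. Each call to Lemma 4.2 has at most $nT$ requests, and different calls are independent. The coalitions $S_t^{(i)}$ are therefore $12\ln(8nT)$-decorrelated.

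Write $F_t=F_{z_t,c_t,p_t}$. The conditional mean of $\hat\alpha$ is $\sum_tF_t/T$. By Lemma 4.1, its conditional variance is at most $12\ln(8nT)\sum_tF_t/T^2$.

Given $U$ alone, the $F_t$ are independent, lie in $[0,1]$, and have mean $Y$. The law of total variance gives
$$\operatorname{Var}(\hat\alpha\mid U)\le(12\ln(8nT)+1)\,Y/T.$$
Taking expectations completes the proof. ∎

**Proof of Lemma 4.4.** Fix $(z,c,p)$ with $p\in P$. Write $F=F_{z,c,p}$ and $\alpha'=\mathbb EF$. We first prove both bounds for $F$, and may assume $\alpha'>0$.

Let $X=(X_j)_{j\ne i}$ be the membership vector of the coalition, and let $\pi$ be its law, a product of Bernoulli laws of mean $p$. The pairs $(\mathbf 1[j\in A],X_j)$ are independent over $j$, and $F=\mathbb E[f(X)\mid A]$.

(i) Put $\delta=u/(1-\bar p)$, which is at most $1/H$ by (5). Since $\Pr[X_j=\sigma]=1-\bar p$, the joint law of $(A,X)$ can be generated as follows. Draw $X\sim\pi$ and an independent $\delta$-subset $Q$ of $[n]-i$, and set $A=\{j\in Q:X_j=\sigma\}$.

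Let $G=\mathbb E[f(X)\mid Q,X_Q]$. Then $F=\mathbb E[G\mid A]$, so $\operatorname{Ent}(F)\le\operatorname{Ent}(G)$ by Jensen's inequality.

Let $\nu$ be the law of $X$ conditioned on $f(X)=1$. For fixed $Q$, the function $G/\alpha'$ is the density of the marginal $\nu_Q$ with respect to $\pi_Q$. Hence
$$\operatorname{Ent}(G)=\alpha'\,\mathbb E_Q\,\mathrm{KL}(\nu_Q\|\pi_Q).$$

Define $e_j=\mathbb E_\nu\,\mathrm{KL}\big(\nu(X_j\mid X_{<j})\,\|\,\pi_j\big)$. The chain rule gives $\sum_je_j=\mathrm{KL}(\nu\|\pi)=\ln(1/\alpha')$.

Now apply the chain rule to $\nu_Q$. The term of $j\in Q$ conditions on only some of the coordinates preceding $j$. By convexity of relative entropy, it is at most $e_j$. Thus $\mathrm{KL}(\nu_Q\|\pi_Q)\le\sum_{j\in Q}e_j$, and
$$\operatorname{Ent}(F)\le\delta\,\alpha'\ln(1/\alpha')\le\alpha'\ln(1/\alpha')/H.$$
The bound for $Y$ follows from (6), the convexity of $\operatorname{Ent}$, and the concavity of $x\ln(1/x)$.

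(ii) For $\sigma=0$ we have $\mathbb E[X_j\mid A]=r\,\mathbf 1[j\notin A]$, with $r=p/(1-u)$. The variables $\mathbb E[\chi_j\mid A]$ are therefore independent and centered, with variance
$$\rho^2=\frac{r^2u(1-u)}{p(1-p)}=\frac{pu}{(1-u)(1-p)}\le\frac{2p}H.$$
The $X_j$ remain independent given $A$. Expanding $f$ gives $\mathbb EF^2=\sum_B\rho^{2|B|}\hat f(B)^2$.

Take $\kappa=H/2>2$. Then $\rho^2\le p/\kappa\le p^{1-2/\kappa}/(\kappa-1)$. Since $f$ is $0/1$-valued, Fact A.3 yields $\|F\|_2\le(\alpha')^{1-2/H}$. By (6), Minkowski's inequality and concavity, $\|Y\|_2\le\alpha^{1-2/H}$. ∎

**Proof of Lemma 4.5.** Assume $\alpha>0$ and let $Z=Y/\alpha$, so that $\mathbb E[Z\ln Z-Z+1]\le\eta$. Split $Z-1=Z'+Z''$, where
$$Z'=(Z-1)\mathbf 1[Z\le2],\qquad Z''=(Z-1)\mathbf 1[Z>2].$$
By Fact A.2, $x\ln x-x+1$ is at least $(x-1)^2/3$ on $[0,2]$ and at least $(x-1)/3$ on $(2,\infty)$. So $\mathbb E(Z')^2\le3\eta$ and $\mathbb EZ''\le3\eta$.

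Since $\mathbb EZ=1$, we have $Z-1=(Z'-\mathbb EZ')+(Z''-\mathbb EZ'')$. The average of $R$ copies of the first term has $L^2$ norm at most $\sqrt{3\eta/R}$. The average of $R$ copies of the second has $L^1$ norm at most $6\eta$. ∎

### B.3 Proofs of Section 4.3

**Proof of Lemma 4.6.** Regard different requests as different objects, even if they produce the same set. Group the winning coalitions into *batches* according to the pass, the point $z$, the value $q$ and the cell $k$. Sort each batch by each of the $d$ coordinates of the slack. This takes expected time $\widetilde O(RHTd)$.

Fix a player $i$. It uses at most one batch for each choice of pass, $z$ and $q$, hence $O(R|\mathcal D|\log T)$ batches in expectation. Let $E_j$ be the set of coalitions in these batches with $\Delta_j<(2\sigma-1)a^z_{i,j}$. By (3),
$$\bar\alpha_i=\frac1{RT}\Big|\bigcup_{j\in[d]}E_j\Big|.$$

Within a batch, $E_j$ is a prefix of the $j$-th sorted list. Binary search finds all prefix lengths in expected time $\widetilde O(R|\mathcal D|d)$. Their cumulative sums give $|E_j|$ and allow uniform sampling from $E_j$ in logarithmic time. A membership test is one comparison. Applying Fact A.4 to each player proves the lemma. ∎

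### B.4 Proofs of Section 3

**Proof of Theorem 3.4.** Put $\varepsilon'=\varepsilon/1000$ and $\tau'=\tau/1000$. Choose
$$R=\lceil1/\varepsilon'\rceil,\qquad H=\lceil\ln(1/\tau')/\varepsilon'\rceil,\qquad T=\widetilde O(1/\tau)\ \text{ with }\ 13\ln(8nT)/T\le\tau'.$$
For each of the four parts in (2), run $R$ independent passes, with the value of $\sigma$ prescribed in Section 4.3. Then apply Lemma 4.6 with accuracy $\varepsilon'$. By Lemmas 4.3 and 4.6, the expected time is $\widetilde O((|\mathcal D|n+1/\tau)d/\varepsilon^2)$.

Fix a player and a part of value $\alpha$. Let $\bar\alpha$ and $\bar Y$ be the averages of $\hat\alpha$ and $Y$ over the passes.

If $\alpha\ge\tau'$, Lemma 4.4(i) gives $\operatorname{Ent}(Y)\le\varepsilon'\alpha$, so Lemma 4.5 gives $\mathbb E|\bar Y-\alpha|\le8\varepsilon'\alpha$. If $\alpha<\tau'$, then $\mathbb E|\bar Y-\alpha|\le2\alpha\le2\tau'$.

The differences $\hat\alpha-Y$ are centered and independent across passes. By Lemma 4.3,
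$$\mathbb E|\bar\alpha-\bar Y|\le\sqrt{\alpha\tau'/R}\le(\varepsilon'\alpha+\tau')/2.$$
Altogether, $\mathbb E|\bar\alpha-\alpha|\le9\varepsilon'\alpha+3\tau'$.

By Markov's inequality and Lemma 4.6, with probability at least $15/16$ we have both $|\bar\alpha-\alpha|\le288\varepsilon'\alpha+96\tau'$ and a computed value $\tilde\alpha\in(1\pm\varepsilon')\bar\alpha$. In that case
$$|\tilde\alpha-\alpha|\le\varepsilon'\alpha+2|\bar\alpha-\alpha|\le577\varepsilon'\alpha+192\tau'.$$

The four parts sum to $I_i$. So, with probability at least $3/4$, the signed sum of their estimates differs from $\psi_i$ by at most
$$577\varepsilon'I_i+768\tau'\le\varepsilon I_i+\tau.$$
Repeat the whole procedure $O(\log(n/\zeta))$ times and return the median for each player. A Chernoff bound and a union bound over players give (1). ∎

**Proof of Theorem 3.6.** Choose $T=\widetilde O(1/\tau)$ with $(13\ln(8nT)+8)/T\le\tau$, and let $H=2\lceil\ln T\rceil+4$. Run one pass with $\sigma=0$ on the game and one on the mirrored game. Use each pass for both swing events. Let $\hat\psi_i$ be the signed sum of the four estimators $\hat\alpha$. It is unbiased by Lemma 4.3.

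*Variance.* We have $T^{4/H}\le e^2$. Hence $\alpha^{2-4/H}$ is at most $e^2\alpha^2$ if $\alpha\ge1/T$, and at most $e^2\alpha/T$ otherwise. Lemmas 4.3 and 4.4(ii) give
$$\mathbb E\hat\alpha^2=\mathbb EY^2+\mathbb E(\hat\alpha-Y)^2\le e^2\alpha^2+\tau\alpha.$$
By the Cauchy–Schwarz inequality over the four parts,
$$\mathbb E\hat\psi_i^2\le4e^2I_i^2+4\tau I_i\le30I_i(I_i+\tau).$$

*Counting.* Since $\sigma=0$, there is only one value of $q$. Within a pass, the difference of the two estimators of player $i$ is
$$\frac1T\Big(\#\{\Delta:\Delta+a_i\ge0\}-\#\{\Delta:\Delta\ge0\}\Big),$$
where $\Delta$ ranges over the slacks of all coalitions requested for the cell of $i$. The second count is common to the cell. For constant $d$, Fact A.5 gives the first.

For weighted plurality voting we use the following description, with upper signs for the original game and lower signs for the mirrored one.

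- If $i$ votes for $y_1$, then $\Delta+a_i\ge0$ exactly when $\Delta_1\pm1\ge0$ and $\min_{j\ge2}\Delta_j\pm w_i\ge0$.
- If $i$ votes for $y_k$ with $k\ge2$, then $\Delta+a_i\ge0$ exactly when $\Delta_1\pm1\ge0$, $\Delta_j\ge0$ for all $j\notin\{1,k\}$, and $\Delta_k\mp w_i\ge0$.

For each label, the condition consists of a filter that does not depend on $w_i$ and one comparison of a key with $w_i$. All $\ell$ filters and keys of a coalition can be found in time $O(\ell)$, by first counting the negative coordinates of $\Delta$.

For each cell and label, sort the keys that pass the filter. Each player then needs one binary search. Together with Lemma 4.3, this gives expected time $\widetilde O((n+T)d)$.

*The final claim.* Average $\lceil120/\varepsilon^2\rceil$ independent runs with $\min(\tau/\varepsilon,1/2)$ in place of $\tau$. By Chebyshev's inequality, with probability at least $3/4$ the error of player $i$ is at most
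$$\varepsilon\sqrt{I_i(I_i+\tau/\varepsilon)}\le\varepsilon I_i+\tau.$$
Take medians as before. ∎

**Proof of Theorem 3.7.**

(i) Take a Subset Sum instance with positive integers $b_1,\dots,b_N$ and target $W\ge1$. Create $N$ correct classifiers of weights $2b_1,\dots,2b_N$. Add an incorrect classifier of weight $2W$ and an incorrect classifier $i$ of weight $1$.

Every coalition without $i$ has an even margin. Adding $i$ changes its value exactly when it is non-empty and tied, and the change is then $-1/2$. These coalitions correspond bijectively to the solutions of the instance. Thus $\psi_i\ne0$ exactly when there is a solution, and $-2^{N+2}\beta_i$ is the number of solutions. Since $I_i=|\psi_i|$, an estimate satisfying (1) with $\tau=0$ decides whether $\psi_i=0$.

(ii) Take a $k$-CNF formula on $N$ variables with no tautological clause. Create one classifier per variable and a special classifier $0$. The labels are the correct label, a guard label, and one label per clause. We specify the score differences $a_{i,j}$, which can be realized by setting $s_i(y_1)=0$.

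- For the guard label, classifier $0$ has difference $N+1$, and every other classifier has difference $-1$.
- For a clause with $m$ negated variables, classifier $0$ has difference $2m-1$. A variable has difference $2$ if it occurs positively, $-2$ if it occurs negated, and $0$ otherwise.

Every coalition without $0$ loses. Identify a set $S$ of variables with the assignment making exactly those variables true. The guard margin of $S+0$ is positive, and its margin for a clause is twice the number of true literals minus one. So $S+0$ wins exactly when $S$ satisfies the formula.

Hence $I_0=\psi_0$, and this value is zero for an unsatisfiable formula. For a satisfiable formula it is at least $2^{-N}/(N+1)$, because both indices give each coalition at least this weight.

Set $\tau=2^{-N}/(5(N+1))$ and $\varepsilon=1/2$. An estimate satisfying (1) is at most $\tau$ in the unsatisfiable case and at least $3\tau/2$ in the satisfiable case. The assumed algorithm would therefore solve $k$-SAT in time $2^{(1-\gamma)N}\mathrm{poly}(N)$ for every $k$, contradicting randomized SETH.

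Shifting each score vector by a constant and scaling all of them by a common factor turns them into probability vectors without changing the game. So the bound holds for soft voting.

(iii) In the base instance, every classifier votes incorrectly with weight $1$ at every point. All $I_i$ vanish, so every valid estimate is at most $\tau$.

Modify this instance by choosing a uniform classifier $i$ and a uniform set of $k=\lceil5\tau|\mathcal D|\rceil$ points. At those points let $i$ vote correctly with weight $n$. There a coalition wins exactly when it contains $i$. Thus $\psi_i=I_i=k/|\mathcal D|\ge5\tau$, and every valid estimate of $\psi_i$ exceeds $\tau$.

An algorithm that succeeds with probability $2/3$ must therefore, when run on the base instance, read a modified position with probability at least $1/3$. Each position is modified with probability at most $k/(n|\mathcal D|)$. The expected number of reads is thus at least
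$$\frac{n|\mathcal D|}{3k}=\Omega\big(n\min(|\mathcal D|,1/\tau)\big).\qquad∎$$
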